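# On the Optimal Form of the Chen-Stein Error Bound for the Entropy of Sums of Bernoulli Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a sum of at most $m$ possibly dependent Bernoulli random variables, and suppose that the Chen-Stein bound of Arratia, Goldstein and Gordon on its $L_1$ distance from the Poisson law with the same mean is at most $\varepsilon\le\frac12$. Sason bounded the difference between the two entropies by $\varepsilon\log\frac{m+2}{\varepsilon}$ plus a tail term. We show that, for all $m\ge2$, the largest possible difference equals $\varepsilon\log\frac{\log(m+2)}{\varepsilon}$ up to absolute constant factors. The examples that attain this order for large $m$ have a nonzero Chen-Stein coefficient $b_3$. A second construction has a dependency graph, so that $b_3=0$. For fixed $\varepsilon$ and large $m$, it attains the same order up to a power of $\log\log\log m$. In particular, the entropy error can diverge while the Chen-Stein bound tends to zero, even under local dependence.

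**Index Terms**—Chen-Stein method, dependency graph, entropy, Poisson approximation, worst-case error.

## I. Introduction

The number of occurrences of many rare and weakly dependent events is close to a Poisson random variable, and the Chen-Stein method [4] quantifies this. In the form given by Arratia, Goldstein and Gordon [5], it bounds the total variation distance through three coefficients. The coefficients $b_1$ and $b_2$ are computed from two moments within neighborhoods of dependence. The coefficient $b_3$ measures the dependence that reaches outside these neighborhoods.

Poisson approximation has also been studied in information-theoretic terms. The Poisson entropy dominates that of a Bernoulli sum with the same mean when the summands are independent [6] or negatively related [7]. Bounds on the relative entropy appear in [8]. For independent summands, Bobkov, Chistyakov and Götze [9] determined the order of the relative entropy and deduced a bound on the entropy difference.

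For general dependence, Sason [1] combined the theorem of [5] with a continuity bound for the entropy. His bound on the entropy difference is roughly the Chen-Stein bound multiplied by the logarithm of the number $m$ of summands. It was refined in [2], [3], and the continuity bound of [3] was sharpened in [10]. The mean-constrained continuity bound of Becker, Datta and Jabbour [11] allows $m$ to be replaced essentially by the mean of the sum, but this mean may be proportional to $m$. We know of no earlier result that reduces the factor $\log m$ in the worst case, or that shows some growth in $m$ to be necessary.

This paper determines the worst case up to absolute constants, whenever the Chen-Stein bound on the $L_1$ distance is at most $\frac12$. The correct factor is $\log\log m$ (Theorem 3). When the variables have a dependency graph, the Chen-Stein bound is fixed and $m$ is large, this factor can be reduced by at most a power of $\log\log\log m$ (Theorem 4). The lower bounds come from sums that have a narrow peak although their Chen-Stein bound is small. The upper bound shows that such a peak requires very many summands.

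## II. Sharp Error Bounds on the Entropy of Bernoulli Sums

Section II-A collects known results, and Section II-B states the new ones. The examples that prove the lower bounds are in Section II-C. The upper bound is proved in Section II-D.

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $h$ is the binary entropy function. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Background

Let $\{X_\alpha\}_{\alpha\in I}$ be a finite family of Bernoulli random variables with means $p_\alpha>0$. Put
$$W=\sum_\alpha X_\alpha,\qquad \lambda=\mathbb EW,\qquad Z\sim\mathrm{Po}(\lambda),\qquad \bar X_\alpha=X_\alpha-p_\alpha .$$
Each index has a neighborhood $B_\alpha\subseteq I$ that contains it. With $N_\alpha=\sum_{\beta\in B_\alpha}X_\beta$, the Chen-Stein coefficients are
$$b_1=\sum_\alpha p_\alpha\mathbb EN_\alpha,\qquad b_2=\sum_\alpha\mathbb E[X_\alpha(N_\alpha-1)],\qquad b_3=\sum_\alpha s_\alpha,$$
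where $s_\alpha=\mathbb E\bigl|\mathbb E[\bar X_\alpha\mid X_\beta,\ \beta\notin B_\alpha]\bigr|$. As in [1], let
$$a(\lambda)=2\Bigl[(b_1+b_2)\frac{1-e^{-\lambda}}{\lambda}+b_3\min\Bigl\{1,\frac{1.4}{\sqrt\lambda}\Bigr\}\Bigr].$$

**Definition 1.** A graph on $I$ is a *dependency graph* if any two disjoint sets of indices with no edge between them carry independent subfamilies. In this case $B_\alpha$ consists of $\alpha$ and its neighbors, and $b_3=0$.

**Theorem 1** ([5, Theorem 1]). *One has $d_{\rm TV}(W,Z)\le a(\lambda)/2$, where $d_{\rm TV}$ is half the $L_1$ distance.*

**Theorem 2** ([1, Theorem 5]). *If $|I|=m$, $a(\lambda)\le\frac12$ and $\lambda\le m-1$, then*
$$|H(Z)-H(W)|\le a(\lambda)\log\frac{m+2}{a(\lambda)}+b(\lambda),$$
*where $b(\lambda)$ is an explicit term that accounts for the Poisson tail.*

We use three standard facts. First, $H(\mathrm{Bin}(n,p))\le H(\mathrm{Po}(np))$ [6]. Second, all point probabilities of $Z$ are at most $\lambda^{-1/2}$. Third, comparison with a two-sided geometric law gives, for integer-valued $U$ and real $x$,
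$$H(U)\le\log(1+\mathbb E|U-x|)+C.\tag{1}$$

### B. New Bounds on the Worst-Case Error

**Definition 2.** Let $\Delta(m,\varepsilon)$ be the supremum of $|H(Z)-H(W)|$ over all families and neighborhoods with $|I|\le m$ and $a(\lambda)\le\varepsilon$. Let $\Delta_0(m,\varepsilon)$ be the same supremum restricted to neighborhoods that come from a dependency graph.

**Theorem 3.** *For all $m\ge2$ and $0<\varepsilon\le\frac12$,*
$$c\,\varepsilon\log\frac{\log(m+2)}{\varepsilon}\ \le\ \Delta(m,\varepsilon)\ \le\ C\,\varepsilon\log\frac{\log(m+2)}{\varepsilon}.$$

**Theorem 4.** *For every $0<\varepsilon\le\frac12$ and all $m\ge m_0(\varepsilon)$,*
$$\Delta_0(m,\varepsilon)\ge c\,\varepsilon\,\frac{\log\log m}{(\log\log\log m)^{67}}.$$
*This is achieved by examples with $H(W)<H(Z)$.*

The following corollary is immediate.

**Corollary 1.** *Let $m_i\ge2$ and $\varepsilon_i\to0$. Then $\Delta(m_i,\varepsilon_i)\to0$ if and only if $\varepsilon_i\log\log(m_i+2)\to0$. Furthermore, there is a sequence of families with dependency graphs for which $a(\lambda)\to0$ and $H(Z)-H(W)\to\infty$.*

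**Remark 1.** The constants and the exponent 67 are not optimized, so Theorem 3 is not a replacement for Theorem 2 in numerical work. The exact order of $\Delta_0$ is left open. The graphs in Theorem 4 have unbounded degrees.

### C. Examples, and Proofs of the Lower Bounds

**Example 1 (two summands).** Let $X_1=X_2$ have mean $p=\varepsilon/8$, and let $B_1=B_2=\{1,2\}$. Then $b_1=4p^2$, $b_2=2p$ and $b_3=0$, so $a(\lambda)\le\varepsilon$. Since $H(Z)\ge\lambda\log(e/\lambda)$ and $H(W)=h(p)\le p\log(e/p)$,
$$\Delta(m,\varepsilon)\ge\frac\varepsilon8\log\frac{2e}{\varepsilon}.\tag{2}$$

The other two examples share one scheme. It starts from independent variables and, with a small probability, adds indicators that cancel the fluctuations of their sum. Each original variable must remain independent, or nearly so, of the indicators outside its neighborhood. This is a no-signalling condition in the sense of Popescu and Rohrlich [12].

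*The base.* Let $M=16^k$ exceed a sufficiently large absolute constant. Let $1/\gamma\ge2$ be an integer, and put $n=M^2/\gamma$. Let $X_1,\dots,X_n$ be independent with mean $\gamma$, let $S$ be their sum, and put $t=S-M^2$. Standard binomial estimates, uniform in $\gamma$, show that the point probabilities of $S$ and $S-X_\alpha$ are at most $C/M$, and that
$$\mathbb P(0\le t<M)\ge\tfrac14,\qquad \mathbb E[e^{-2t/M}\mid X_\alpha]\le C.\tag{3}$$

*Devices.* A *switch* assigns to each integer $t$ a law $Q_t$ on $\mathbb N_0$ and two laws $\mu_0,\mu_1$ on $[0,1]$, which may also depend on $t$. A *device* consists of a switch and an *intensity* $\kappa e^{-\delta t}$ with $\kappa,\delta\ge0$. Given the values $x$ of the base, it generates subsets of $\{1,\dots,n\}$, called *views*, as follows.

1. Draw $R\sim Q_t$ and $\theta_\alpha\sim\mu_{x_\alpha}$ for $1\le\alpha\le n$, all independently.
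2. Create $R$ *leaders*. The view of each leader omits each $\alpha$ independently with probability $\theta_\alpha$.
3. Give each leader an independent $\mathrm{Po}(\kappa e^{-\delta t})$ number of *followers*. A follower's view is its leader's view, enlarged by each $\alpha$ with $x_\alpha=0$ independently with probability $1-e^{-\delta}$.

*Leakage.* Suppose that $x^0$ has sum $M^2+t$, and that $x^1$ is obtained by changing $x^0_\alpha=0$ to $1$. Consider the multiset of leaders' views that omit $\alpha$. The *leakage* $\ell(t)$ is the largest total variation distance between its laws under $x^0$ and $x^1$, over all such pairs.

Write $\mu\circ Q$ for the law of $\mathrm{Bin}(R,\theta)$ with independent $R\sim Q$ and $\theta\sim\mu$. If $\mu_0,\mu_1$ are the same at $t$ and $t+1$, then the views that omit $\alpha$ have the same law under $x^0$ and $x^1$ once their number is given. In that case
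$$\ell(t)\le d_{\rm TV}(\mu_0\circ Q_t,\ \mu_1\circ Q_{t+1}).\tag{4}$$
Under both $x^0$ and $x^1$, a leader that omits $\alpha$ has $\mathrm{Po}(\kappa e^{-\delta(t+1)})$ followers that omit $\alpha$, and their views are generated by the same rule. Hence $\ell(t)$ also bounds the corresponding distance for the followers' views.

*The family.* Let $G$ be an event of probability $\gamma$, independent of the base. On $G$, run finitely many devices, independently given the base. Off $G$, run none. Let $Y$ be the total number of followers.

For $A\subseteq\{1,\dots,n\}$ and $1\le i\le M^2$, let $X_{A,i}$ indicate that at least $i$ followers have view $A$. Discard the indicators that vanish almost surely. Together with the base, this gives at most $4^n$ Bernoulli variables. Their sum satisfies $S\le W\le S+Y$, and $W=S+Y$ when $Y\le M^2$. In particular, $\lambda\ge M^2$. Join $\alpha$ to $(A,i)$ when $\alpha\in A$, and use the closed neighborhoods in this graph.

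Let $\mathcal L$ be the sum of $\ell(t)$ over all devices and all $t$. Let $\Theta$ be the largest conditional mean, given $G$ and either value of $X_\alpha$, of the number of followers whose view contains $\alpha$. Call the devices *accurate* if, for some fixed $y\in[0,CM]$, the following holds with probability at least $\frac18$ given $G$:
$$0\le t<M,\qquad\Bigl|\,t+\sum_{\text{devices}}R\,\kappa e^{-\delta t}-y\,\Bigr|\le C\sqrt M.\tag{5}$$

**Lemma 1.**

*(a) One has $b_1+b_2\le\gamma M^2(1+4\Theta)+\mathbb EY$ and $b_3\le C\gamma M\mathcal L+2\mathbb EY$.*

*(b) If $\mathcal L=0$, then joining all the indices $(A,i)$ to one another gives a dependency graph. For this graph, $b_1+b_2\le\gamma M^2(1+4\Theta)+2\mathbb EY^2$.*

*(c) If the devices are accurate and $\mathbb E[Y\mid G]\le M\log M$, then*
$$H(Z)-H(W)\ge c\gamma\log M-\gamma\log(e/\gamma).\tag{6}$$

*Proof.* (a) The diagonal terms of $b_1$ add up to at most $n\gamma^2+\mathbb EY$. The edges contribute at most $2n\gamma\cdot\gamma\Theta$ to each of $b_1$ and $b_2$.

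For a base index, $s_\alpha$ is $2\gamma(1-\gamma)$ times the total variation distance between the laws of the variables outside $B_\alpha$ given $X_\alpha=0$ and given $X_\alpha=1$. These variables are determined by the other base variables and the followers' views that omit $\alpha$. Conditioning on the other base variables bounds this distance by $\gamma(C/M)\mathcal L$. For the remaining indices, use $s_{A,i}\le2\mathbb EX_{A,i}$.

(b) Of two disjoint sets with no edge between them, at least one consists of base indices only. Since $\mathcal L=0$, changing the value of one of these base variables does not change the conditional law of the other subfamily given the base. As the base variables are independent, the two subfamilies are independent. The pairs among the indices $(A,i)$ contribute at most $(\mathbb EY)^2+\mathbb EY^2$.

(c) Given $G$, the base and the numbers of leaders, $Y$ is Poisson with mean equal to the sum in (5). By Chebyshev's inequality, $W$ lies within $C\sqrt M$ of $M^2+y$ with probability $\pi\ge\frac1{16}$ given $G$. Splitting according to this event and using (1), the entropy of $W$ given $G$ is at most
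$$\log2+\pi\log(C\sqrt M)+(1-\pi)\log\frac{CM\log M}{1-\pi}\le\frac{31}{32}\log M+\log\log M+C.$$
Off $G$ we have $W=S$, and $H(S)\le H(\mathrm{Po}(M^2))\le H(Z)$. Finally, $H(Z)\ge\log M$, and conditioning on whether $G$ occurs lowers the entropy by at most $h(\gamma)\le\gamma\log(e/\gamma)$. ∎

**Example 2 (the order $\varepsilon\log\log m$).** To obtain (5), we cancel a linear function by localized exponentials with small coefficients. A dyadic interval of level $j$ is written as $J=[x_J,x_J+2^{-j})\subseteq[0,1)$.

**Lemma 2.** *There are $y_k\in[0,C]$ and, for each $J$ of level $j\le k$, numbers $u_J,v_J\in[0,C2^{-3j/2}]$ such that, for $0\le x<1$,*
$$\Bigl|\,x+\sum_{J\ni x}\bigl(u_J+v_Je^{-2^{j/2}(x-x_J)}\bigr)-y_k\Bigr|\le C4^{-k}.$$

*Proof.* Put $K_0=1$ and $K_j=K_{j-1}(1+2^{-j/2})$. This sequence is bounded. We construct functions $F_j$ such that, on each interval of level $j$, both $F_j$ and $F_j'$ vanish at the left endpoint and $0\le F_j''\le K_j$.

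Start with $F_0(x)=x+e^{-x}-1$, which corresponds to $u_J=0$ and $v_J=1$. For $J$ of level $j\ge1$, put
$$\eta_j=2K_{j-1}2^{-3j/2},\qquad v_J=2^{-j/2}F_{j-1}'(x_J),\qquad u_J=\eta_j-v_J-F_{j-1}(x_J).$$
The point $x_J$ is within $2^{-j}$ of the left endpoint of the parent interval. Hence $v_J$ and $F_{j-1}(x_J)$ both lie in $[0,\eta_j/2]$. On $J$, define
$$F_j(x)=F_{j-1}(x)+u_J+v_Je^{-2^{j/2}(x-x_J)}-\eta_j.$$
This function has the required properties, because $2^jv_J\le K_{j-1}2^{-j/2}$. Take $y_k=1+\sum_{j=1}^k\eta_j$, and note that $0\le F_k\le K_k4^{-k}$. ∎

For each $J$ of level $j\le k$, we build a switch whose number of leaders is usually $\mathbf 1_J(t/M)$. Let $\Omega$ be a large absolute constant, and put
$$M_j=M2^{-j},\qquad t_J=Mx_J,\qquad\Omega_j=\Omega(j+1)^2,\qquad\rho=\Omega_j/M_j,$$
$$d(t)=\min\{t-t_J,\ t_J+M_j-t\},\qquad\Lambda_t=e^{-\rho d(t)}.$$
Note that $\rho\le1$ for large $M$. If $d(t)<-M_j/2$, there are no leaders. Otherwise call the switch *active*, and let
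$$Q_t(r)=\frac1{\Lambda_t}\cdot\frac{e^{-\Lambda_t}\Lambda_t^r}{r!},\qquad r\ge1,$$
with the remaining mass at $0$. This law has mean $1$, and
$$Q_t(1)\ge1-\Lambda_t,\qquad Q_t(0)\ge1-1/\Lambda_t.\tag{7}$$
For $t\le t_J+M_j/2$, let $\mu_0$ be the point mass at $e^{-\rho}$, and let $\mu_1=\mathrm{Bern}(e^{-\rho})$. For larger $t$, interchange these two laws.

*The leakage is small.* Suppose that the switch is active at $t$ and $t+1$, with $t+1\le t_J+M_j/2$. Then $\Lambda_{t+1}=e^{-\rho}\Lambda_t$. Thinning of the Poisson law gives
$$(\mu_0\circ Q_t)(r)=e^{-\rho}Q_{t+1}(r)=(\mu_1\circ Q_{t+1})(r),\qquad r\ge1,$$
so $\ell(t)=0$ by (4). The range $t>t_J+M_j/2$ is symmetric. This leaves three values of $t$.

At the two ends of the active range, (7) gives $\ell(t)\le e^{-\Omega_j/2}$. At $t=t_J+M_j/2$, both $Q_t$ and $Q_{t+1}$ produce exactly one leader with probability at least $1-e^{1-\Omega_j/2}$. The view of a single leader has the same law for every value of the base, so $\ell(t)\le e^{1-\Omega_j/2}$.

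For each $J$, use two devices with this switch, with intensities $Mu_J$ and $Mv_Je^{-2^{j/2}(t-t_J)/M}$. Then
$$\mathcal L\le C\sum_j2^je^{-\Omega_j/2}\le C.$$

*The devices are accurate.* By (7), $\mathbb P(R\ne\mathbf 1_J(t/M)\mid t)\le e^{-\rho|d(t)|}$. The sum of these bounds over $t$ is at most $2+4/\rho$. Given $G$, the probability that some switch errs is therefore at most
$$\frac CM\sum_{j\le k}2^j\Bigl(1+\frac{M_j}{\Omega_j}\Bigr)\le C\Bigl(M^{-3/4}+\frac1\Omega\Bigr)\le\frac18.$$
Since $M4^{-k}=\sqrt M$, Lemma 2 and (3) give (5) with $y=My_k$.

*The coefficients are small.* At any $t$, at most six devices of level $j$ are active. Each has intensity at most $CM2^{-3j/2}$ and one leader on average. A follower's view contains a given $\alpha$ with probability at most $\rho+2^{j/2}/M\le2\Omega_j2^j/M$. Hence
$$\mathbb E[Y\mid G]\le CM,\qquad\Theta\le C\sum_j(j+1)^22^{-j/2}\le C.$$
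By Lemma 1(a), $a(\lambda)\le C_1\gamma$ for an absolute constant $C_1\ge1$. By Lemma 1(c), the bound (6) holds.

*Proof of the lower bound in Theorem 3.* Take $1/\gamma=\lceil C_1/\varepsilon\rceil$. If $\gamma\log m$ exceeds a large constant, let $M$ be the largest power of 16 with $4^{M^2/\gamma}\le m$. Then $\log M\ge\frac12\log(\gamma\log m)-C$, and (6) gives
$$\Delta(m,\varepsilon)\ge c\,\varepsilon\log\log(m+2)-C\varepsilon\log(e/\varepsilon).$$
For smaller $m$, the right-hand side is negative once $C$ is large enough, so this inequality always holds. Adding a sufficiently large multiple of (2) completes the proof. ∎

**Example 3 (a dependency graph).** We now need switches with no leakage and with a controlled second moment.

**Lemma 3.** *Let $\Lambda\ge C$ and $0<\tau\le\Lambda^{-65}$. Let $\chi:\mathbb R\to[0,1]$ be a trigonometric polynomial $\sum_\omega\chi_\omega e^{i\omega t}$ with all frequencies in $[-\tau,\tau]$. There is a switch with no leakage such that, for all $t$,*
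$$\mu_0(\{1\}),\ \mu_1(\{1\})\ge1-\Lambda^{64}\tau,\qquad\sum_rr^2Q_t(r)\le C\Lambda,\qquad d_{\rm TV}\bigl(Q_t,\mathrm{Bern}(\chi(t))\bigr)\le C/\Lambda.$$

*Proof. The laws $\mu_0,\mu_1$.* Put $\Gamma=\Lambda^6$ and $\zeta=\Lambda^{-15}$, and let
$$\Pi(z)=(1-z)(1-\Gamma z)(1-\Gamma^2z)\Bigl(1-\frac z{2\zeta}\Bigr)\Bigl(1-\frac z\zeta\Bigr)\Bigl(1-\frac{2z}\zeta\Bigr)=\sum_{l=0}^6\pi_lz^l.$$
Then $\sum_l|\pi_l|\le C\Lambda^{63}$. Let $\mu_0$ put mass $200\tau(\pi_l)_+$ at $\Gamma^{-l}$, and let $\mu_1$ put mass $200\tau(-\pi_l)_+$ there. In both cases, add the remaining mass at $1$. Write $\hat\mu(z)=\sum_l\mu(\{\Gamma^{-l}\})z^l$. Since $\Pi(1)=0$, we have $\hat\mu_0-\hat\mu_1=200\tau\Pi$.

On the circle $|z-\zeta|=\zeta/4$, we have $|\Pi|\ge\frac1{32}$ and $|\hat\mu_1|\le1$. By Rouché's theorem, for each complex $\omega$ with $|\omega|<3\tau$, the equation
$$\hat\mu_0(z)=e^{i\omega}\hat\mu_1(z)\tag{8}$$
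has exactly one root $z(\omega)$ inside this circle. The root is simple, so it is holomorphic in $\omega$. For $j\in\mathbb Z$, put
$$e_j=(2\zeta)^j+(\zeta/2)^j,\qquad c_t(j)=\operatorname{Re}\sum_\omega\chi_\omega e^{i\omega t}z(\omega)^j.$$
Thus $c_t(0)=\chi(t)$. By Cauchy's estimate, the $l$-th Taylor coefficient of $z(\omega)^j$ has modulus at most $e_j(2\tau)^{-l}$. Bernstein's inequality gives $\|\chi^{(l)}\|_\infty\le\tau^l$. Summing over $l$ yields $|c_t(j)|\le2e_j$.

*The laws $Q_t$.* Let
$$\Phi(y)=\frac1{1+y}-(1-y+y^2)=-\frac{y^3}{1+y}.$$
With constants $m_1,m_2$ to be chosen, define $Q_t$ by $\sum_rQ_t(r)(1-v)^r=g_t(v)$ for $0\le v\le1$, where
$$g_t(v)=1-m_1v+m_2v^2+\frac1{2\Lambda}\sum_{j\in\mathbb Z}\Bigl[4\bigl(2e_j-c_t(j)\bigr)\Phi(\Lambda\Gamma^jv)+\bigl(2e_j+c_t(j)\bigr)\Phi(2\Lambda\Gamma^jv)\Bigr].$$
The sequence $\sigma_y$ generated by $\Phi(yv)$ is the geometric law on $\mathbb N_0$ with mean $y$, minus
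$$(1-y+y^2,\ y-2y^2,\ y^2,\ 0,0,\dots).$$
It follows that $Q_t(r)\ge0$ for $r\ge3$. The two formulas for $\Phi$ also give
$$\sum_r(1+r^2)|\sigma_y(r)|\le C\min\{y^2,y^3\}.$$
Since $\zeta\Gamma^2=(\zeta\Gamma^3)^{-1}=\Lambda^{-3}$, the terms with $j\ne0$ converge in this weighted norm and contribute at most $C/\Lambda$.

On $\{r\ge3\}$, the term $j=0$ has mass at most $C/\Lambda$ and second moment at most $C\Lambda$. Its part that depends on $t$ is $\chi(t)(\sigma_{2\Lambda}-4\sigma_\Lambda)/(2\Lambda)$. This equals $\chi(t)+O(1/\Lambda)$ at $r=1$, and $O(1/\Lambda)$ at $r=2$. We can therefore choose $m_1,m_2$, independently of $t$, so that $Q_t(1)-\chi(t)$ and $Q_t(2)$ both lie in $[0,C/\Lambda]$.

The total mass is $g_t(0)=1$, so $Q_t(0)\ge-C/\Lambda$. Mixing $Q_t$ with the point mass at $0$, with a fixed weight $C/\Lambda$, gives probability laws that satisfy the stated bounds.

*No leakage.* The generating function of $\mu\circ Q_t$ is $\int g_t(\theta v)\,\mu(d\theta)$. This operation multiplies $1,v,v^2$ by $\hat\mu(1),\hat\mu(\Gamma^{-1}),\hat\mu(\Gamma^{-2})$, respectively. It multiplies $\sum_jz^j\Phi(y\Gamma^jv)$ by $\hat\mu(z)$ whenever $\Gamma^{-3}<|z|<\Gamma^{-2}$.

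Now $\hat\mu_0=\hat\mu_1$ at $1,\Gamma^{-1},\Gamma^{-2},2\zeta,\zeta/2$, and (8) holds at $z(\omega)$. Hence $\mu_0\circ Q_t=\mu_1\circ Q_{t+1}$. The final mixing preserves this identity, and (4) completes the proof. ∎

*Switches for step functions.* Let $\phi:[0,1)\to\{0,1\}$ have at most $\nu$ jumps, where $1\le\nu\le C\sqrt M$. Let $C\le\Lambda\le C\log M$, and put $\tau=\nu\Lambda/M$. Extend $\phi(\lfloor t\rfloor/M)$ to $\mathbb R$ with period $M$, and convolve it with the probability density proportional to $(\sin(\tau t/4)/t)^4$.

The result $\chi$ satisfies the assumptions of Lemma 3. At distance $d$ from the jumps, its error is at most $C(1+\tau d)^{-3}$. The errors at the integers of one period therefore add up to at most $C\nu/\tau=CM/\Lambda$. The switch of Lemma 3 thus satisfies
$$\mathbb P\bigl(0\le t<M,\ R\ne\phi(t/M)\bigr)\le C/\Lambda,\tag{9}$$
and a leader's view contains a given $\alpha$ with probability at most $\nu\Lambda^{65}/M$.

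*The devices.* Put $k_0=\lceil67\log_2k\rceil$ and, for $0\le x<1$,
$$\eta(x)=2^{-k_0}\lfloor2^{k_0}e^x\rfloor,\qquad F(x)=3-x-\eta(x)e^{-x}.$$
Both functions take values in $[0,4)$. Let $\phi_i$ and $\tilde\phi_i$ be their binary digits of weight $2^{-i}$. Then
$$x+\sum_{i=-1}^{k_0}2^{-i}\phi_i(x)e^{-x}+\sum_{i=-1}^{2k}2^{-i}\tilde\phi_i(x)=3+O(M^{-1/2}).\tag{10}$$
Since $\eta$ is nondecreasing and $F$ is nonincreasing, each digit of weight $2^{-i}$ has at most $C2^i$ jumps. Moreover, $|F'|\le2^{-k_0}$ away from the at most $2^{k_0+1}$ jumps of $\eta$. Hence, for $i>2k_0$, the digit $\tilde\phi_i$ has at most
$$C(2^{i-k_0}+2^{k_0})\le C2^{i-k_0}$$
jumps.

Use one device for each digit in (10), with intensity $M2^{-i}e^{-t/M}$ for $\phi_i$ and $M2^{-i}$ for $\tilde\phi_i$. Take $\Lambda=\Omega k_0$ when $i\le2k_0$ and $\Lambda=\Omega k$ otherwise, where $\Omega$ is a large absolute constant. The probabilities in (9) add up to at most $C/\Omega\le\frac18$. By (3) and (10), the devices are accurate with $y=3M$.

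By (3) and Lemma 3, a device of weight $2^{-i}$ with $\nu$ jumps contributes at most $C2^{-i}\nu\Lambda^{66}$ to $\Theta$. Given $G$, its number of followers has $L_2$ norm at most $CM2^{-i}\sqrt\Lambda$. Therefore
$$\Theta\le C\bigl(k_0^{67}+2^{-k_0}k^{67}\bigr)\le Ck_0^{67},\qquad\mathbb E[Y^2\mid G]\le CM^2k_0.$$
By Lemma 1(b), we obtain a dependency graph with $a(\lambda)\le C_2\gamma(\log\log M)^{67}$. By Lemma 1(c), the bound (6) holds.

*Proof of Theorem 4.* Let $M$ be the largest power of 16 with $M^3\le\log m$. Take $1/\gamma=\lceil C_2(\log\log M)^{67}/\varepsilon\rceil$. For $m\ge m_0(\varepsilon)$, we have $4^n\le m$, and the right-hand side of (6) is at least $c\gamma\log M$. This is the claimed bound. ∎

### D. Proof of the Upper Bound

Fix a family with $|I|\le m$ and $a(\lambda)\le\varepsilon\le\frac12$, and put
$$L=\frac{\log(m+2)}{\varepsilon},\qquad w_*=\frac{\sqrt\lambda}{L^5}.$$
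Note that $L\ge e$, $L\ge1/\varepsilon$ and $L\ge\log m$. When $\lambda\ge1$, the definition of $a(\lambda)$ gives
$$b_1+b_2\le\varepsilon\lambda\le\lambda/2,\qquad b_3\le\sqrt\lambda/2.\tag{11}$$
We repeatedly use the inequality $|\mathbb E[\bar X_\alpha g]|\le s_\alpha\|g\|_\infty$, valid when $g$ depends only on the variables outside $B_\alpha$ and on independent randomness.

The first lemma uses the maximal coupling decomposition, as in [3]. It reduces the problem to bounding the peaks of the probability mass function $P_W$.

**Lemma 4.** *Let $U,V$ be integer-valued with finite entropies and $d_{\rm TV}(U,V)\le d\le\frac14$. Suppose that $\mathbb E|U-\lambda|\le3\sigma$, where $\sigma\ge1$. Then, for $0<w\le\sigma$,*
$$H(U)-H(V)\le d\log\frac{C\sigma}{wd^3}+\mathbb E\log_+\bigl(wP_V(V)\bigr).$$

*Proof.* The first term is increasing in $d$, so we may assume that $d=d_{\rm TV}(U,V)>0$. Write $P_U=(1-d)P_0+dP_1$ and $P_V=(1-d)P_0+dP_2$ with probability laws $P_0,P_1,P_2$. Then
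$$H(U)-H(V)\le h(d)+dH(P_1)-dH(P_2).$$
By (1) and $dP_1\le P_U$, we have $H(P_1)\le\log(C\sigma/d)$. Since $dP_2\le P_V$, we have $dH(P_2)\ge d\log(dw)-\mathbb E\log_+(wP_V(V))$. ∎

**Lemma 5.** *If $\lambda\ge1$ and $|c_\alpha|\le1$ for all $\alpha$, then $\mathbb E|\sum_\alpha c_\alpha\bar X_\alpha|\le3\sqrt\lambda$.*

*Proof.* Let $U$ be the sum, and let $\varphi(u)$ be $u/\sqrt\lambda$ truncated to $[-1,1]$. Then $|U|\le U\varphi(U)+\sqrt\lambda/4$. In $\mathbb E[\bar X_\alpha\varphi(U)]$, replace $U$ by $U-\sum_{\beta\in B_\alpha}c_\beta X_\beta$, which depends only on the variables outside $B_\alpha$. This gives
$$\mathbb E[U\varphi(U)]\le b_3+\lambda^{-1/2}\sum_\alpha\mathbb E[(X_\alpha+p_\alpha)N_\alpha]=b_3+\frac{\lambda+b_1+b_2}{\sqrt\lambda}\le2\sqrt\lambda.\qquad∎$$

The next lemma is where the factor $\log m$ arises. A set of indices with a short description cannot contain far fewer ones than expected. For $T\subseteq I$, let $U_T=\{\alpha:B_\alpha\cap T\ne\emptyset\}$.

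**Lemma 6.** *Let $T$ be a random subset of $I$, which may depend on the family in any way. For $q,\theta\in(0,1]$,*
$$\mathbb E\Bigl(-\sum_{\alpha\in U_T}\bar X_\alpha\Bigr)_+\le2q(b_1+b_2)+b_3+\theta\,\mathbb E\sum_{\alpha\in U_T}p_\alpha+\frac{1+\mathbb E|T|\log m}{q\theta}.$$

*Proof.* Let $X'_\alpha=X_\alpha\xi_\alpha$, where the $\xi_\alpha$ are independent $\mathrm{Bern}(q)$ variables, independent of $(X,T)$. Order $I$, and put
$$\pi_\alpha=\mathbb P(X'_\alpha=1\mid X'_\beta,\ \beta<\alpha).$$
Let $g$ be the sign of $\pi_\alpha-qp_\alpha$, viewed as a function of $(X'_\beta)_{\beta<\alpha}$ and set to zero on impossible configurations. Then $\mathbb E|\pi_\alpha-qp_\alpha|=q\,\mathbb E[\bar X_\alpha g]$. Setting the arguments in $B_\alpha$ to zero changes $g$ by at most $2\sum_{\beta\in B_\alpha\setminus\{\alpha\}}X'_\beta$. Hence
$$\sum_\alpha\mathbb E|\pi_\alpha-qp_\alpha|\le qb_3+2q^2(b_1+b_2).\tag{12}$$

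We now use Serfling's sequential coupling [13]. Generate $X'$ by comparing independent uniform variables with the $\pi_\alpha$. Compare the same uniform variables with $qp_\alpha$ to obtain independent variables $Y_\alpha\sim\mathrm{Bern}(qp_\alpha)$. Then (12) bounds $\sum_\alpha\mathbb E|X'_\alpha-Y_\alpha|$. Combine this coupling with the joint law of $(X,T,X')$.

For each fixed $A\subseteq I$, put
$$\Xi_A=\theta\sum_{\alpha\in U_A}(qp_\alpha-Y_\alpha)-\theta^2q\sum_{\alpha\in U_A}p_\alpha-|A|\log m.$$
Independence and $e^{-\theta}\le1-\theta+\theta^2$ give $\mathbb Ee^{\Xi_A}\le m^{-|A|}$. Since $x_+\le e^{x-1}$,
$$\mathbb E(\Xi_T)_+\le e^{-1}\sum_Am^{-|A|}\le1.$$
It follows that
$$\mathbb E\Bigl(\sum_{\alpha\in U_T}(qp_\alpha-Y_\alpha)\Bigr)_+\le\theta q\,\mathbb E\sum_{\alpha\in U_T}p_\alpha+\frac{1+\mathbb E|T|\log m}{\theta}.$$
Replace $Y$ by $X'$ at the cost given in (12). Then apply Jensen's inequality conditionally on $(X,T)$, and divide by $q$. ∎

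For $w\ge1$, define a smooth version of $\min\{N,w\}$ and an associated random variable by
$$\psi_w(N)=w\bigl(1-(1-1/w)^N\bigr),\qquad D_w=\frac1\lambda\sum_\alpha\bar X_\alpha\psi_w(N_\alpha).$$

**Lemma 7.** *If $1\le w\le w_*$, then $\mathbb E(\frac12-D_w)_+\le\varepsilon/w+8/L$.*

*Proof.* Put $d_\beta=\sum_{\alpha:\,\beta\in B_\alpha}p_\alpha$, so that $\sum_\beta p_\beta d_\beta=b_1$. Let $K=\sqrt\lambda/L\ge1$. Call $\beta$ *light* if $d_\beta\le K$, and *heavy* otherwise. Let $N'_\alpha$ be the part of $N_\alpha$ that comes from heavy indices.

The increment $\psi_w(N+1)-\psi_w(N)$ lies in $[0,1]$ and is at least $1-N/w$. Hence $\psi_w(N_\alpha)\le\psi_w(N'_\alpha)+N_\alpha-N'_\alpha$. If $\alpha$ is light and $X_\alpha=1$, then also $\psi_w(N_\alpha)\ge\psi_w(N'_\alpha)+1-N'_\alpha/w$. Therefore
$$\lambda D_w\ge\sum_{\beta\text{ light}}(1-d_\beta)X_\beta-\frac1w\sum_{\alpha\text{ light}}X_\alpha N'_\alpha+\sum_\alpha\bar X_\alpha\psi_w(N'_\alpha).\tag{13}$$

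The first sum has mean at least $\lambda-b_1\ge\lambda/2$, because $1-d_\beta<0$ for heavy $\beta$. By Lemma 5, its mean absolute deviation is at most $3K\sqrt\lambda=3\lambda/L$. The subtracted term is nonnegative and has mean at most $b_2/w\le\varepsilon\lambda/w$.

For the last sum, form $T$ by keeping each heavy $\beta$ with $X_\beta=1$ independently with probability $1/w$. That sum equals $w\,\mathbb E[\sum_{\alpha\in U_T}\bar X_\alpha\mid X]$. Furthermore,
$$\mathbb E|T|\le\frac{b_1}{Kw},\qquad\mathbb E\sum_{\alpha\in U_T}p_\alpha\le\frac{b_1}{w}.$$
Apply Lemma 6 with $q=1/(wL)$ and $\theta=1/L$. By (11) and $w\le w_*$, the negative part of the last sum in (13) has mean at most
$$\frac{2\lambda}L+w\sqrt\lambda+w^2L^2+wL^3\sqrt\lambda\,\log m\le\frac{5\lambda}L.\qquad∎$$

It remains to construct a test function for the Chen-Stein argument. Its increments are a discrete version of the logarithm of a maximal function. The regularity of such logarithms was discovered by Coifman and Rochberg [14].

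**Lemma 8.** *Let $w_*\ge1$, let $\mathcal D=\{1,2,4,\dots\}\cap[1,w_*]$, and let $P$ be a finitely supported law on $\mathbb Z$. There are functions $f:\mathbb Z\to[0,2w_*]$ and $c_w:\mathbb Z\to[0,5]$, $w\in\mathcal D$, such that for all $x\in\mathbb Z$ and $N\in\mathbb N_0$,*
$$\sum_wc_w(x)\ge\log_+\frac{w_*P(x)}2,\tag{14}$$
$$\Bigl|f(x)-f(x-N)-\sum_wc_w(x)\psi_w(N)\Bigr|\le C(N-1)_+.\tag{15}$$

*Proof.* For $i\ge1$, put $t_i=2^i/w_*$. Let $O_i$ be the union of the integer intervals $J$ with $P(J)>t_i|J|$. Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $|O_i|\le2w_*2^{-i}$.

We claim that, if an interval $V$ contains a point outside $O_i$, then
$$|V\cap O_{i+l}|\le6\cdot2^{-l}|V|,\qquad l\ge1.\tag{16}$$
Indeed, suppose that $J$ meets $V$ and $P(J)>2^lt_i|J|$. Since $P(J\cup V)\le t_i(|J|+|V|)$, we have $|J|<|V|$. Thus $J$ lies in the interval of length $3|V|$ concentric with $V$, whose mass is at most $3t_i|V|$. The covering argument now gives (16).

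Let $r_i(x)$ be the largest $r\ge0$ with $(x-r,x]\cap\mathbb Z\subseteq O_i$. These numbers are nonincreasing in $i$ and at most $w_*$. Define
$$f(x)=\sum_i|O_i\cap(-\infty,x]|,\qquad c_w(x)=|\{i:w\le r_i(x)<2w\}|.$$
Then $0\le f\le2w_*$. If $r_i\ge1$, then (16) with $V=(x-r_i-1,x]$ gives $r_{i+5}<r_i/2$. Hence $c_w\le5$.

The sum $\sum_wc_w(x)$ counts the sets $O_i$ that contain $x$. This proves (14), and it shows that the left-hand side of (15) vanishes for $N\le1$.

Let $N\ge2$. Apply (16) to $V=(x-N,x]$ and the first $i$ with $r_i<N$. This gives
$$0\le f(x)-f(x-N)-\sum_i\min\{N,r_i\}\le7N.$$
For $w\le r<2w$, we have
$$|\min\{N,r\}-\psi_w(N)|\le2\min\{w,N^2/w\}.$$
The sum of these bounds over dyadic $w$ is at most $8N$. Since $c_w\le5$, (15) follows. ∎

*Proof of the upper bound in Theorem 3.* Put $\sigma=\max\{1,\sqrt\lambda\}$. Both $\mathbb E|Z-\lambda|$ and $\mathbb E|W-\lambda|$ are at most $3\sigma$. For $W$, this follows from Lemma 5 when $\lambda\ge1$, and it is trivial otherwise. By Theorem 1, we may apply Lemma 4 to $W$ and $Z$, in both orders, with $d=\varepsilon/2$.

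If $\sigma\le L^5$, take $w=1$. The last term in Lemma 4 vanishes, and the bound $C\varepsilon\log L$ follows.

Otherwise $w_*>1$, and we take $w=w_*/2$. The first term in Lemma 4 is again at most $C\varepsilon\log L$. The last term vanishes for $V=Z$, because $P_Z\le\lambda^{-1/2}$. It remains to prove that
$$\mathbb E\log_+\frac{w_*P_W(W)}2\le C\varepsilon.\tag{17}$$

Apply Lemma 8 to $P_W$. Since $W-N_\alpha$ depends only on the variables outside $B_\alpha$, Lemma 5 and (11) give
$$\sum_\alpha\mathbb E\bigl[\bar X_\alpha\bigl(f(W)-f(W-N_\alpha)\bigr)\bigr]\le\mathbb E[(W-\lambda)f(W)]+2w_*b_3\le7w_*\sqrt\lambda\le7\varepsilon\lambda.$$
Now substitute (15). The resulting error is at most
$$C\sum_\alpha\mathbb E[(X_\alpha+p_\alpha)(N_\alpha-1)_+]\le C(b_1+b_2)\le C\varepsilon\lambda.$$
Hence $\sum_w\mathbb E[c_w(W)D_w]\le C\varepsilon$. Since $\frac12c_w\le c_wD_w+5(\frac12-D_w)_+$, Lemma 7 yields
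$$\sum_w\mathbb Ec_w(W)\le C\varepsilon+C\,\frac{|\mathcal D|}{L}.$$
Finally, $\lambda\le m$ implies $|\mathcal D|\le C\log(m+2)=C\varepsilon L$. Together with (14), this proves (17) and completes the proof of Theorem 3. ∎

## References

[1] I. Sason, "On the entropy of sums of Bernoulli random variables via the Chen-Stein method," *Proc. IEEE Information Theory Workshop*, 2012; arXiv:1207.0436.

[2] I. Sason, "An information-theoretic perspective of the Poisson approximation via the Chen-Stein method," arXiv:1206.6811.

[3] I. Sason, "Entropy bounds for discrete random variables via maximal coupling," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, vol. 3, 1975.

[5] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: The Chen-Stein method," *Ann. Probab.*, vol. 17, 1989.

[6] P. Harremoës, "Binomial and Poisson distributions as maximum entropy distributions," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

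[7] F. Daly, "Negative dependence and stochastic orderings," *ESAIM Probab. Stat.*, vol. 20, 2016.

[8] I. Kontoyiannis, P. Harremoës and O. Johnson, "Entropy and the law of small numbers," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Non-uniform bounds in the Poisson approximation with applications to informational distances. II," arXiv:1906.09156.

[10] M. G. Jabbour and N. Datta, "Tightening continuity bounds for entropies and bounds on quantum capacities," arXiv:2310.17329.

[11] S. Becker, N. Datta and M. G. Jabbour, "From classical to quantum: Uniform continuity bounds on entropies in infinite dimensions," arXiv:2104.02019.

[12] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," *Found. Phys.*, vol. 24, 1994.

[13] R. J. Serfling, "A general Poisson approximation theorem," *Ann. Probab.*, vol. 3, 1975.

[14] R. R. Coifman and R. Rochberg, "Another characterization of BMO," *Proc. Amer. Math. Soc.*, vol. 79, 1980.
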